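\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{~\raisebox{.5ex}{\fbox{}}\medskip}

\begin{document}

\title{\bf A Bounded Sample Size Gap between Exact Confidence Intervals and Point Estimators for Regular Precision Targets in Multinomial Models with Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare exact interval estimation with point estimation in multinomial models that have at least one nuisance parameter. The parameter of interest is smooth and has a positive derivative in one cell probability. Precision is prescribed by a smooth positive function on the parameter space that is hardest to meet in the interior. We show that the smallest sample size for a point estimator with this root mean squared error, and the smallest sample size for a nonrandomized $1-\alpha$ exact interval with $2z_{\alpha/2}$ times this expected length, differ by a bounded amount as the precision increases. One eigenvalue problem determines both, up to a bounded amount. For the difference of two proportions with equal groups, an exact interval with expected length at most $w$ everywhere needs $2z_{\alpha/2}^2/w^2-2z_{\alpha/2}/w+O(1)$ subjects per group as $w\to0$, which is fewer than the normal approximation prescribes.
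\end{abstract}

\section{Introduction}

The most familiar confidence interval is a point estimator plus or minus $z=z_{\alpha/2}$ standard errors, where $z_{\alpha/2}$ is the upper $\alpha/2$ point of the standard normal distribution. For count data this interval is only approximate. A $1-\alpha$ exact interval must have coverage probability at least $1-\alpha$ at every parameter value, and such intervals are widely regarded as too long (Agresti and Coull, 1998). For one proportion, Thulin (2014) showed that the Clopper--Pearson interval is longer than the usual approximate intervals by about $1/n$. This costs a number of extra observations of order $\sqrt n$.

Wang (2021, 2023) introduced the h-function method, which modifies any interval to an exact one even when nuisance parameters are present. The starting interval may be a single point, so every point estimator gives rise to an exact interval. The method does not say how long the result must be. In Example 3 of Wang (2021), different estimators produce anything from the z-interval to the whole line. For the difference of two proportions, the modified maximum likelihood estimator is considerably longer than the Wald interval, and the search for the best interval is left open.

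The first goal of this paper is to find out how much of the precision of point estimation an exact interval can keep. The second is the converse: to find out whether an exact interval can do better than point estimators would suggest. For multinomial data with a nuisance parameter, and under conditions (A) and (B) below, we show that the two problems are equivalent up to a bounded number of observations. In the language of Hodges and Lehmann (1970), the deficiency is bounded in both directions. The comparison is over all estimators and all exact intervals. It is much finer than first-order efficiency, since the best procedures of either kind can save order $\sqrt n$ observations over maximum likelihood.

Earlier work on shortest exact intervals for count data is mostly algorithmic. Blyth and Still (1983) minimize total length for one proportion. Peer and Azriel (2023) use integer programming for two proportions with small samples. Bartroff and Chakraborty (2025) compute shortest fixed-width intervals for a bounded parameter. Weighted and minimax expected length were studied by Pratt (1961) and by Evans, Hansen and Stark (2005), and our lower bound follows them in averaging over a prior. Mukerjee and Reid (1999) compared higher-order expected lengths among likelihood-based intervals. In Gaussian models, Donoho (1994) related minimax risk to minimax length, and Kaplan and Liu (2024) shortened intervals by centering them at biased estimators.

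The point estimation side of our argument uses classical ideas. Differential inequalities for the bias go back to Hodges and Lehmann (1951), and their second-order theory to Levit (1980), Bickel (1981) and Ghosh and Sinha (1981). Lattice effects can be removed by randomization (Stevens, 1950), or reduced by suitably unequal sample sizes (Decrouez and Hall, 2013). We need neither device. We know of no earlier result that locates the optimal length of exact intervals with a nuisance parameter in these models to within a bounded number of observations.

Section 2 states the main results. Section 3 gives the lower bound, and Section 4 constructs procedures that attain it. Section 5 treats the worst-case length and the difference of two proportions, and Section 6 contains discussions. The proofs are collected in the Appendix.

\section{A general result}

\subsection{The model and the precision target}

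We observe independent multinomial samples of sizes $\nu_1n,\ldots,\nu_Jn$, where the $\nu_j$ are fixed positive integers. Drop one cell from each sample. The remaining cell probabilities form a vector $p$ in a closed polytope $H\subset\R^m$. The vector $\hat p$ of sample proportions lies on a rectangular lattice with mesh of order $1/n$, and its covariance matrix is $\Sigma(p)/n$. Fix $\alpha\in(0,1)$. The parameter of interest is $\theta=g(p)$.

\medskip
\noindent{\bf (A)} $m\geq2$, the function $g$ is $C^\infty$ on $\R^m$, each of its derivatives of positive order is bounded, and $\inf\partial g/\partial p_1>0$.
\medskip

The inequality $m\geq2$ says that there is a nuisance parameter. Every nonconstant linear function meets the other requirements after relabeling and a possible change of sign. Put
$$\sigma^2(p)=\nabla g(p)^T\Sigma(p)\nabla g(p).$$

The desired standard error is a multiple of a target function $r(p)$. A constant $r$ asks for the same precision everywhere. Taking $r=\sigma$ on a region asks for the precision of maximum likelihood there. Let $a_*=\max_H\sigma/r$. We call $r$ regular if the following holds for some constant $M$.

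\medskip
\noindent{\bf (B)} The function $r$ is $C^2$ on $\R^m$, $r\geq1/M$, $r$ and its first two derivatives are bounded by $M$, and $\sigma/r\leq a_*-1/M$ on the boundary of $H$.
\medskip

Thus the hardest parameter values are interior. Nothing else is assumed about them: they may form any set, and the maximum may be degenerate. Define
\begin{equation}\label{def-a}
a_n^I=\inf_C\sup_{p\in H}\frac{\sqrt n\,E_p|C(\hat p)|}{2z\,r(p)},\qquad
a_n^P=\inf_\delta\sup_{p\in H}\frac{\sqrt n\,\{E_p(\delta(\hat p)-\theta)^2\}^{1/2}}{r(p)}.
\end{equation}
Here $C$ runs over nonrandomized $1-\alpha$ exact intervals, $|C|$ is Lebesgue measure, and $\delta$ runs over all point estimators. Let $a_n^S\leq a_n^I$ be the first infimum taken over all jointly measurable, possibly randomized, $1-\alpha$ exact confidence sets.

\subsection{The equivalence}

Let $H_\eta$ consist of the points of $H$ at distance more than $\eta$ from its boundary. Fix $\eta>0$, depending only on the design, $g$ and $M$, such that
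\begin{equation}\label{gap}
\sigma/r\leq a_*-1/(2M)\quad\mbox{on } H\setminus H_{5\eta}.
\end{equation}
The least favorable direction (Stein, 1956) is $v=\Sigma\nabla g/\sigma$. By a {\it curve} we mean a maximal solution $\Gamma(t)$ of $\Gamma'=v(\Gamma)$ in $H_\eta$. Along a curve the Fisher information for $t$ equals $n$, and $d\theta/dt=\sigma$. In particular, a curve has bounded duration and both of its ends lie on the boundary of $H_\eta$. We regard functions of $p$ as functions of $t$ along a curve. For large $n$, define $a_n>0$ by
\begin{equation}\label{an}
a_n^2=\sup_{\Gamma,\psi}\frac{1-4n^{-1}\int\psi'^2dt}{\int(r/\sigma)^2\psi^2dt},
\end{equation}
where $\psi$ is $C^1$, has compact support in the domain of $\Gamma$, and satisfies $\int\psi^2=1$. For each curve this is a one-dimensional eigenvalue problem, and it does not involve $\alpha$.

\begin{thm}\label{thm-main}
Assume (A) and (B). There are constants $C$ and $n_0$, depending only on the design, $g$, $\alpha$ and $M$, such that for $n\geq n_0$ each of $a_n^I$, $a_n^S$ and $a_n^P$ differs from $a_n$ by at most $C/n$.
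\end{thm}

Because the constants are uniform, $r$ may change with $n$ as long as $M$ is fixed. So, for large $n$ and a suitable constant $C$:

i) if some estimator has root mean squared error at most $r/\sqrt n$ on $H$, then some nonrandomized exact interval has expected length at most $2zr/\sqrt{n-C}$ on $H$;

ii) if some exact confidence set has expected length at most $2zr/\sqrt n$ on $H$, then some estimator has root mean squared error at most $r/\sqrt{n-C}$ on $H$.

\medskip
For $e>0$, let $N^P(e)$ be the least $n$ for which an estimator has root mean squared error at most $er$ on $H$. Let $N^I(e)$ be the least $n$ for which a nonrandomized exact interval has expected length at most $2zer$ on $H$. Define $N^S(e)$ likewise for randomized exact sets.

\begin{thm}\label{thm-size}
Assume (A) and (B), with $r$ fixed. As $e\to0$,
$$N^I(e)=N^P(e)+O(1)\quad\mbox{and}\quad N^S(e)=N^P(e)+O(1).$$
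\end{thm}

{\bf Example 1}. (matching the Wald length) Assume (A) and fix a compact subset of the interior of $H$. Choose a smooth $r\geq\sigma$ that equals $\sigma$ on this subset and equals a constant larger than $\max\sigma$ near the boundary. Then (B) holds and $a_n\leq a_*=1$. Hence there is an interval, exact on all of $H$, whose expected length on the subset is at most $2z\sigma/\sqrt n+O(n^{-3/2})$. There is no counterpart of the Clopper--Pearson term $1/n$. This applies to the difference of two independent proportions and to the difference in a matched-pair experiment.\done

\section{Bounding the length of any exact confidence set}

We assume (A) and (B) from now on and write $\e=n^{-1/2}$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the design, $g$, $\alpha$ and $M$. Fix a smooth $\zeta:\R^m\to[0,1]$ that equals one on $H_{3\eta}$ and is supported in $H_{2\eta}$.

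In (\ref{an}), take $\psi$ to be a bump of width $\sqrt\e$ centered at a maximizer of $\sigma/r$. This gives
\begin{equation}\label{crude}
a_*-C\e\leq a_n\leq a_*.
\end{equation}
On $H_\eta$ put $W=a_n^2r^2/\sigma^2-1$. Then $W\geq-C\e$, and $W\geq c$ outside $H_{5\eta}$. By (\ref{an}),
\begin{equation}\label{form}
\inf_{\Gamma,\psi}\int(4\e^2\psi'^2+W\psi^2)\,dt=0.
\end{equation}

We lower $W$ slightly, to make room for error terms. Let $K\geq1$, and let $V_0>0$ be sufficiently small given $K$. Choose a smooth nondecreasing $F$ on a neighborhood of $[0,\infty)$ such that $F(0)=0$, $F(u)+KF(u)^2\leq u$ with equality near zero, and $F(u)=V_0$ for $u\geq c$. Put $V=F(W)$ on $H_\eta$ and $V=V_0$ elsewhere. Constants written $C'$ may also depend on $F$, and $n$ is always taken large after $F$ is chosen. The function $V$ has bounded $C^2$ norm, and
\begin{equation}\label{V}
-C\e\leq V\leq V_0,\qquad KV^2\leq W-V\leq C'V^2\quad\mbox{on }H_\eta.
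\end{equation}

Errors will be measured by $\rho=(V+A\e)^{1/2}$. A nonnegative function $f$ on $\R^m$ satisfies $|\nabla f|^2\leq2f\sup|\nabla^2f|$. Hence $|\nabla\rho|\leq C'$ uniformly in large $A$. We can therefore fix $A$, depending on $F$, so that $|V|\leq\rho^2$, $A>1+2\sup_{H_\eta}|v|\sup|\nabla\rho|$, and
\begin{equation}\label{rho}
\e(1+\sup|\nabla\rho|)\leq\inf\rho^2,\qquad
\e^2(\sup|\nabla V|+\sup|\nabla^2V|)\leq\inf\rho^4.
\end{equation}
Note that $\sqrt\e\leq\rho\leq2\sqrt{V_0}$. Also, $\rho$ changes by a factor $1+o(1)$ over distances of order $\e\log^2n$.

Beyond the ends of a curve $\Gamma$, continue $V$ by the constant $V_0$. Let $\lambda_\Gamma$ be the bottom of the spectrum of $-4\e^2d^2/dt^2+V$ on $L^2(\R)$.

\begin{prop}\label{prop-ode}
i) $-C'\e^2\leq\inf_\Gamma\lambda_\Gamma\leq0$.

ii) If $\lambda_\Gamma\leq\e^2$, then $\lambda_\Gamma$ has a positive eigenfunction $\psi$ with $\int\psi^2=1$ and $\int\rho^4\psi^2\leq C'\e^2$.

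iii) Suppose $|\lambda|\leq\e$ and $\psi>0$ solves $4\e^2\psi''=(V-\lambda)\psi$ on $\R$. Then $s=2\e\psi'/\psi$ satisfies
$$s^2+2\e s'=V-\lambda,\qquad |s|\leq\rho,\qquad \e^js^{(j)}=O(\rho^{j+1})\quad(j=1,2,3).$$
\end{prop}

Using $\psi^2$ as a prior density on a curve gives the lower bounds.

\begin{prop}\label{prop-lower}
$a_n^P\geq a_n-C/n$ and $a_n^S\geq a_n-C/n$.
\end{prop}

\section{Modifying a point estimator to an exact interval}

Here is the idea behind the construction. Adding a small shift $\e\sigma s$ to $g(\hat p)$ multiplies its mean squared error by roughly $1+s^2+2\e s'$, where the derivative is taken along a curve. The squared half-length needed for coverage $1-\alpha$ is multiplied by roughly the same factor. Two difficulties remain. The best shift may change abruptly from one curve to the next, and the lattice causes coverage errors of order $\e$, whereas we can afford only $\e^2$.

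\subsection{Choosing the center}

By Proposition~\ref{prop-ode} there is a constant $C_1$, depending on $F$, with $-C_1\e^2<\inf_\Gamma\lambda_\Gamma$. Put $\bar V=V+C_1\e^2$. On each curve take the solution of $4\e^2\psi''=\bar V\psi$ that decays at $-\infty$. It has no zero, since cutting it off at a zero would give a function with Rayleigh quotient $-C_1\e^2$. So $s_0=2\e\psi'/\psi$ defines a Borel function on $H_\eta$. Set $s_0=0$ elsewhere.

Let $k_x$ be the probability density on $\R^m$ proportional to $\exp\{-(1+|u-x|^2/\e^2)^{1/2}\}$, as a function of $u$. Define
$$s(x)=\int k_xs_0,\qquad D(x)=\int k_x\{s_0-s(x)\}^2.$$
Averaging lowers the squared shift by the local variance $D$. The errors caused by irregularity across curves turn out to be of order $\e\sqrt D$, so this gain pays for them up to $O(\e^2)$. For this reason (B) needs no nondegeneracy condition.

Let $\tilde r=\{1-c_0(1-\zeta)\}r$. By (\ref{gap}) and (\ref{crude}), we can fix $c_0>0$ so small that
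\begin{equation}\label{slack}
a_n\tilde r\geq\sigma+c\quad\mbox{on }H\setminus H_{5\eta}.
\end{equation}
For smooth functions $\beta_1,\beta_2$ and $a=a_n(1+C_3\e^2)$, all specified below, define on $\R^m$
\begin{equation}\label{LU}
\delta_i=g+\e\zeta\sigma(s+\e\beta_i),\qquad L=\delta_1-za\e\tilde r,\qquad U=\delta_1+za\e\tilde r.
\end{equation}

We first compute coverage under a smooth approximation to the law of $\hat p$. For $p\in H_\eta$, choose a matrix $R$ with $RR^T=\Sigma(p)$ and first column $v(p)$. This is possible because $v^T\Sigma^{-1}v=1$. Write $x=p+\e RT$. Let $\phi_m$ be the standard normal density on $\R^m$, and let $\phi=\phi_1$. By Stirling's formula there is an odd cubic polynomial $Q_p$, with coefficients smooth in $(p,R)$, such that
$$f_p(x)=\e^{-m}|\det R|^{-1}\phi_m(T)\{1+\e Q_p(T)\}$$
satisfies, at lattice points with $|T|\leq\log n$,
\begin{equation}\label{llt}
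P_p(\hat p=x)=\Delta_n\{f_p(x)+O(\e^{2-m}(1+|T|^6)\phi_m(T))\}.
\end{equation}
Here $\Delta_n$ is the volume of a lattice cell. Under both $P_p$ and $|f_p|$, the region $|T|>\frac12\log n$ has mass smaller than any power of $\e$.

\begin{prop}\label{prop-center}
There are smooth $\beta_1,\beta_2$, depending only on the design, $g$ and $\alpha$, with the following property. Let $C_2$ be sufficiently large. Then choose $K$ large, $V_0$ small and $C_3$ large, in this order. For large $n$ and all $p\in H_{4\eta}$,

i) $\int_{\{L\leq g(p)\leq U\}}f_p\geq1-\alpha+cC_2\e^2$;

ii) $nE_p\{\delta_2(\hat p)-g(p)\}^2\leq a^2r^2(p)$.
\end{prop}

\subsection{Removing the lattice effect}

When $m\geq2$, many sample points have nearly the same confidence limit. Spreading their limits evenly has the effect of randomization. This is the only step that needs a nuisance parameter.

\begin{prop}\label{prop-round}
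Let $m\geq2$. Let $L$ be any $C^2$ function on $\R^m$ with $\partial L/\partial x_1\geq c$, $|\nabla L|\leq C$ and $|\nabla^2L|\leq C/\e$. There is a function $L^*$ on the lattice such that $L^*-L=O(\e^2)$ and, uniformly in $p\in H_\eta$ and $\theta_0\in\R$,
$$P_p(L^*(\hat p)\leq\theta_0)=\int_{\{L\leq\theta_0\}}f_p+O(\e^2),\qquad
E_pL^*(\hat p)=\int Lf_p+O(\e^3).$$
\end{prop}

Applying this to both limits in (\ref{LU}) gives $C_0=[L^*,U^*]$. We show in the Appendix that $C_0$ is exact for large $n$ and attains the bound in Theorem~\ref{thm-main}. By Theorems 1 and 2 of Wang (2021), the h-function modification of any interval is exact, and it is a subset of the original interval whenever the original is exact. The modification of $C_0$ therefore attains the same bound, and its validity does not depend on $n$ being large.

\section{Minimizing the worst-case length}

When the maximum of $\sigma$ is nondegenerate, (\ref{an}) can be evaluated for a constant target.

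\begin{thm}\label{thm-minimax}
Assume (A). Suppose $\sigma$ attains its maximum $\sigma_*$ over $H$ only at an interior point $p_*$, where its Hessian is negative definite. Let $\kappa=\{-v^T(\nabla^2\sigma)v/\sigma\}^{1/2}$, evaluated at $p_*$. Then
$$\inf_C\sup_{p\in H}E_p|C|=\frac{2z\sigma_*}{\sqrt n}-\frac{2z\sigma_*\kappa}{n}+O(n^{-3/2}),$$
whether $C$ runs over nonrandomized exact intervals or over randomized exact sets.
\end{thm}

{\bf Example 2}. (the difference of two proportions) Let $d=p_1-p_2$ be estimated from independent binomials with $n_j=\nu_jn$ trials. Then $p_*=(\frac12,\frac12)$, $4\sigma_*^2=\nu_1^{-1}+\nu_2^{-1}$ and $|v_j|=1/(4\nu_j\sigma_*)$. Hence $\kappa=(\nu_1^{-3}+\nu_2^{-3})^{1/2}/(\nu_1^{-1}+\nu_2^{-1})$. The smallest possible worst-case expected length of an exact interval for $d$ is
$$z\sqrt{\frac1{n_1}+\frac1{n_2}}-z\sqrt{\frac1{n_1^2}-\frac1{n_1n_2}+\frac1{n_2^2}}+O(n^{-3/2}).$$
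The first term is the worst-case expected length of the Wald interval, up to $O(n^{-3/2})$. So for large $n$ the best exact interval is shorter than the Wald interval by this criterion.

For $n_1=n_2=n$ the formula equals $2z/(\sqrt{2n}+1)+O(n^{-3/2})$. As Theorem~\ref{thm-main} requires, this is $2z$ times the minimax root mean squared error found by Hodges and Lehmann (1950). Solving for $n$, an expected length at most $w$ for all $(p_1,p_2)$ requires
$$\frac{2z^2}{w^2}-\frac{2z}{w}+O(1)$$
subjects per group. The first term is the usual planning formula. For $1-\alpha=0.95$ and $w=0.1$, the two terms are about $768$ and $39$.\done

\section{Discussions}

The h-function method shows that every point estimator leads to an exact interval. Under (A) and (B), Theorem~\ref{thm-main} supplies the rate of exchange between the two problems. It also shows that randomizing, or allowing disconnected confidence sets, saves only a bounded number of observations for a given target. The interval is built from the risk bound $r$, so its center need not be the estimator from which that bound was obtained.

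The results are asymptotic, and we have not computed the constants. They concern expected length. We do not claim that $C_0$ is monotone in the counts or nested in $\alpha$. Condition (A) excludes the relative risk and the odds ratio, which are unbounded on $H$. Condition (B) excludes a constant target for matched pairs, where the variance is largest on the boundary. Extending the equivalence to these cases, and finding the size of the bounded gap, are left open.

\section*{Appendix}

{\bf Proof of Proposition~\ref{prop-ode}}. Since $V\leq W$, (\ref{form}) gives $\inf\lambda_\Gamma\leq0$. Suppose $\lambda=\lambda_\Gamma\leq\e^2$. Outside a bounded interval $V=V_0>\lambda$, so $\lambda$ is an eigenvalue with a positive, exponentially decaying eigenfunction $\psi$. Normalize it by $\int\psi^2=1$. For bounded Lipschitz $f$, integration by parts gives
\begin{equation}\label{ims}
\int\{4\e^2((f\psi)')^2+(V-\lambda)f^2\psi^2\}=4\e^2\int f'^2\psi^2.
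\end{equation}
Taking $f=1$ gives $\int\rho^2\psi^2\leq\lambda+A\e$. Taking $f=\rho$ then gives $\int\rho^4\psi^2\leq(\lambda+A\e)^2+C'\e^2$, which proves ii).

Now take $f=\zeta$, continued by zero beyond the curve. By (\ref{form}), (\ref{V}), (\ref{ims}) and ii),
$$0\leq\int\{4\e^2((\zeta\psi)')^2+W\zeta^2\psi^2\}\leq\lambda\int\zeta^2\psi^2+C'\e^2.$$
Where $\zeta\neq1$ we have $\rho^2\geq V_0$, so $\int\zeta^2\psi^2\geq1-C'\e^2$. This proves i).

In iii), the equation for $s$ follows by differentiation. Wherever $|s|\geq\rho$, it gives $s'\leq-(A-1)/2<-\sup|\rho'|$. If $s<-\rho$ at some point, then $s+\rho$ decreases at a uniform rate from there on. Since $2\e s'\leq V_0+\e-s^2$, $s$ then reaches $-\infty$ in finite time, which is impossible. The same argument backward in time excludes $s>\rho$. By (\ref{rho}), $\e V'=O(\rho^3)$ and $\e^2V''=O(\rho^4)$. The equation for $s$ and its first two derivatives now give the remaining bounds.\done

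{\bf Proof of Proposition~\ref{prop-lower}}. {\it Point estimators.} We use the van Trees argument (Gill and Levit, 1995). Take $\Gamma,\psi$ as in (\ref{an}), give $t$ the prior density $\psi^2$, and let $l_t$ be the likelihood. Put $Y=\e\,\partial_t\log(l_t\psi^2/\sigma)$. Integration by parts and $d\theta/dt=\sigma$ give $E\{Y(\delta-\theta)/(\e\sigma)\}=1$. Also,
$$EY^2=1+\e^2\int(2\psi'-\psi\sigma'/\sigma)^2=1+4\e^2\int\psi'^2+O(\e^2),$$
where the cross term was integrated by parts. By the Cauchy--Schwarz inequality,
$$E\frac{(\delta-\theta)^2}{\e^2\sigma^2}\geq\frac1{EY^2}\geq1-4\e^2\int\psi'^2-C\e^2.$$
Hence $(a_n^P)^2\geq a_n^2-C\e^2$.

\medskip
{\it Confidence sets.} Fix $K=1$ and a small $V_0$, so that $C'$ is an ordinary constant. Choose a curve with $\lambda_\Gamma\leq\e^2$, and let $\psi$ be its eigenfunction. Use the prior proportional to $\psi^2$ on the domain of the curve, and let $E$ refer to the joint law of the parameter and the data. By Proposition~\ref{prop-ode}, $E\rho^4=O(\e^2)$, and $\psi^2$ has mass $O(\e^2)$ outside the times at which $\Gamma\in H_{4\eta}$.

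Use the parameter $\tau=t/\e$. For the rest of this proof, primes on $s$ and $\Lambda$ denote derivatives in $\tau$. Here $s=2\e\,d\log\psi/dt$ is the derivative of the log prior, and $\Lambda$ is the negative log posterior. The $j$th derivative of the log likelihood is $O(\e^{j-2})$, and the information for $\tau$ is one. So Proposition~\ref{prop-ode} iii) gives
$$\Lambda''=1-s'+O(|\hat p-\Gamma(\e\tau)|),\qquad \Lambda'''=O(\rho^2),\qquad \Lambda^{(4)}=O(\rho^4).$$
On the whole line, $-\int s'\psi^2dt=\int s^2\psi^2dt=\lambda_\Gamma-\int V\psi^2dt$. Therefore, by the information identity and (\ref{V}),
\begin{equation}\label{mom}
E(\Lambda''-1)=-EW+O(\e^2),\qquad E(\Lambda''-1)^2=O(\e^2).
\end{equation}

Call a sample point $x$ good if it lies within $\e\log n$ of some $\Gamma(\e\tau_0)\in H_{4\eta}$. The other points have total probability $O(\e^2)$. Fix a good $x$. On $|\tau-\tau_0|\leq\log^2n$ we have $\frac12\leq\Lambda''\leq2$. Also $\Lambda'(\tau_0)=O(\log n)$. Outside this window, $\Lambda(\tau)-\Lambda(\tau_0)\geq c(\tau-\tau_0)^2$. This follows from Pinsker's inequality, the boundedness of $s$, and $|\Gamma(t)-\Gamma(t')|\geq c|t-t'|$, which holds because $d\theta/dt\geq c$. So $\Lambda$ has a minimizer $\hat\tau=\tau_0+O(\log n)$.

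Put $h=\tau-\hat\tau$, $\hat\rho=\rho(\Gamma(\e\hat\tau))$, $\iota=\Lambda''(\hat\tau)-1$ and $b=\Lambda'''(\hat\tau)/6=O(\hat\rho^2)$. In the window, Taylor's formula gives
$$\left|e^{\Lambda(\hat\tau)-\Lambda(\tau)}-e^{-(1+\iota)h^2/2}(1-bh^3)\right|\leq C\hat\rho^4(h^4+h^6)e^{-h^2/4}.$$
The region outside the window is negligible. Consequently,
\begin{equation}\label{post}
E(h|x)=O(\hat\rho^2),\qquad E(\Lambda''-1|x)=\iota+O(\hat\rho^4),\qquad \hat\rho^4\leq CE(\rho^4|x).
\end{equation}
Moreover, with $\chi=\hat\rho^2+|\iota|$, the posterior density of $h$ is within $O(\chi^2)$ in $L^1$ of
$$\varphi(h)=\phi(h)\{1+\iota(1-h^2)/2-bh^3\}.$$

Let $S$ be the realized confidence set, and let $B$ be the set of $h$ for which $\theta\in S$. Since $d\theta=\e\sigma\,dh$,
$$|S|\,E\{(\e\sigma)^{-1}|x\}\geq\int_B\varpi(h)\,dh,\qquad \mbox{where }\varpi(h)=\sigma(\Gamma(\e\tau))E(\sigma^{-1}|x)\geq c.$$
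On bounded sets, (\ref{post}) gives $\varpi(h)=1+\tilde bh+O(\hat\rho^4)$ with $\tilde b=O(\e)$. Thus
$$P(\theta\in S|x)-\phi(z)|S|\,E\{(\e\sigma)^{-1}|x\}\leq\int\{\varphi-\phi(z)\varpi\}_+dh+O(\chi^2).$$
The integrand vanishes outside a fixed bounded set. On that set $\varphi-\phi(z)\varpi=\phi-\phi(z)+O(\chi)$, and $\phi-\phi(z)$ has only the simple zeros $\pm z$. So the integral equals $\int_{-z}^z\{\varphi-\phi(z)\varpi\}+O(\chi^2)$. The odd terms integrate to zero, and the right side becomes
$$1-\alpha-2z\phi(z)+z\phi(z)\iota+O(\chi^2).$$
This bound holds for every realized set, so randomization does not affect it. For other sample points the left side is at most one.

Now average over $x$, using exactness, (\ref{mom}) and (\ref{post}). We obtain
$$E\frac{|S|}{\e\sigma}\geq2z(1+\tfrac12EW)-C\e^2.$$
If $E_p|S|\leq2za'\e r(p)$ for all $p$, the left side is at most
$$2z(a'/a_n)E\sqrt{1+W}\leq2z(a'/a_n)(1+\tfrac12EW).$$
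Hence $a'\geq a_n-C\e^2$.\done

{\bf Proof of Proposition~\ref{prop-center}}. Fix $p\in H_{4\eta}$ and write
$$\rho=\rho(p),\qquad {\cal E}=\rho^4+\e\sqrt{D(p)}.$$
Let $T=(t,y)$ with $y\in\R^{m-1}$. Put $x=p+\e RT$ and $x_0=x-\e t\,v(p)$, so that $x_0$ depends only on $y$. We may restrict attention to $|T|\leq\log n$, where $f_p>0$, $\zeta=1$ and $\tilde r=r$. The symbol $O_T(\cdot)$ denotes a bound up to a factor $Ce^{C|T|}$, which is harmless under Gaussian integration. We take $V_0$ so small that $C_2\rho^2\leq1$. The implied constants then do not depend on $C_2$ or $F$.

\medskip
{\it Step 1: the shift.} For any $x',x''$ we have $k_{x'}\leq e^{|x'-x''|/\e}k_{x''}$. It follows that
\begin{equation}\label{slow}
s(x_0)-s(p)=O_T(\sqrt{D(p)}),\qquad D(x_0)\geq e^{-C|y|}D(p).
\end{equation}
Let $\Phi$ be the flow of $v$. In integrals against $k_x$ or $k_{x_0}$, the region $|u-p|>\e\log^2n$ contributes less than any power of $\e$, and we omit it. In the remaining region,
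$$\Phi_{-\e t}(u)=u-\e t\,v(p)+O(\e|t|(|u-p|+\e|t|)),$$
and the Jacobian is $1+O(\e|t|)$. So the image of $k_{x_0}$ under $\Phi_{\e t}$ has density
$$k_x(u)\{1+O(\e(1+|T|)^2(1+|u-p|/\e))\}.$$
Integrate $s_0-s(p)$ against this density and against $k_x$. The Cauchy--Schwarz inequality gives
$$s(x)=\int k_{x_0}(u)\,s_0(\Phi_{\e t}(u))\,du+O_T({\cal E}).$$
Expanding $s_0$ along each curve by Proposition~\ref{prop-ode} iii) yields
\begin{equation}\label{shift}
s(x)=b_0+b_1t+b_2t^2+O_T({\cal E}),\qquad b_j=b_j(y)=O(\rho^{j+1}),
\end{equation}
where $b_0=s(x_0)$ and $2b_1=\int k_{x_0}(\bar V-s_0^2)$. The kernel is symmetric, so (\ref{rho}) gives
\begin{equation}\label{key}
b_0^2+2b_1=\bar V(x_0)-D(x_0)+O(\rho^4).
\end{equation}

{\it Step 2: the half-length.} By (\ref{V}), $(ar/\sigma)^2\geq1+V+KV^2+C_3\e^2$. Also $\rho^4\leq C\{V(x)^2+A^2\e^2\}$. Choose $K$ large in terms of $C_2$, and later $C_3$ large in terms of $A$, $C_1$ and $C_2$. Comparing squares then gives
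\begin{equation}\label{half}
ar(x)/\sigma(x)\geq1+\bar V(x)/2+C_2\rho^4.
\end{equation}
By (\ref{rho}), $\bar V(x)/2=\bar V(x_0)/2+b_3t+O_T(\rho^4)$ with $b_3=b_3(y)=O(\rho^3)$.

\medskip
{\it Step 3: coverage.} Let $q=\{g(x)-g(p)\}/\{\e\sigma(x)\}$. Since $\nabla g^TR=(\sigma,0,\ldots,0)$ at $p$, $q$ equals $t$, plus $\e$ times a quadratic form in $T$, plus $O(\e^2|T|^3)$. Changing variables from $(t,y)$ to $(q,y)$ turns $f_p$ into
\begin{equation}\label{qy}
\phi(q)\phi_{m-1}(y)\{1+\e Q(q,y)+O_T(\e^2)\},
\end{equation}
where $Q$ is a cubic polynomial with $Q(-q,-y)=-Q(q,y)$. Let $(Z,Y)$ be standard normal on $\R\times\R^{m-1}$ and put
$$\beta_1(p)=-EQ(z,Y)/z.$$
This does not depend on the choice of $R$, and it is smooth in the interior of $H$.

Since $\e\rho^2\leq\rho^4$, we may replace $t$ by $q$ in (\ref{shift}) and in Step 2. Fix $|y|\leq\frac12\log n$ and consider $|q|\leq2z$. The event $L(x)\leq g(p)\leq U(x)$ holds if
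$$|q+b_0+\e\beta_1(p)+b_1q+b_2q^2|\leq z\{1+\bar V(x_0)/2+C_2\rho^4+b_3q\}-Ce^{C|y|}{\cal E}.$$
The last term removes a set of $q$ of length $O_T({\cal E})$. Without it, the inequality defines an interval with endpoints $-\mu\pm z(1+\xi)+O(\rho^4)$, where
$$\mu=\frac{b_0+\e\beta_1+z^2(b_2-b_3)}{1+b_1}=b_0+\e\beta_1+O(\rho^3),\qquad
\xi=\bar V(x_0)/2+C_2\rho^4-b_1.$$
The standard normal probability of this interval is $1-\alpha+z\phi(z)(2\xi-\mu^2)+O(\rho^4)$. By (\ref{key}), this equals
$$1-\alpha+z\phi(z)\{D(x_0)+2C_2\rho^4-2\e\beta_1b_0\}+O(\rho^4).$$
The term $\e Q$ in (\ref{qy}) adds
$$\e\int_{-z}^zQ(q,y)\phi(q)\,dq-\e b_0\phi(z)\{Q(z,y)-Q(-z,y)\}+O_T(\rho^4).$$
The first of these terms is odd in $y$, so it integrates to zero. In the two terms containing $\e b_0$, replace $b_0$ by $s(p)$. By (\ref{slow}) the error is $O_T({\cal E})$. After integration over $y$, these two terms cancel by the choice of $\beta_1$. Using (\ref{slow}) again, the integral in i) is at least
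$$1-\alpha+cD(p)+cC_2\rho^4-C\rho^4-C\e\sqrt{D(p)}.$$
Since $cD-C\e\sqrt D\geq-C\e^2$ and $\rho^4\geq\e^2$, i) follows for large $C_2$.

\medskip
{\it Step 4: mean squared error.} The first two derivatives of $s$ with respect to $T$ are bounded. So by (\ref{llt}) and the midpoint rule, $nE_p(\delta_2-\theta)^2/\sigma^2(p)$ may be computed under $f_p$, with error $O(\e^2)$. Multiplying (\ref{qy}) by $\sigma^2(x)/\sigma^2(p)$ replaces $Q$ by another odd cubic $\tilde Q$. With $b_j=b_j(Y)$, the quantity is therefore
\begin{align*}
&E\left[(Z+b_0+\e\beta_2+b_1Z+b_2Z^2)^2\{1+\e\tilde Q(Z,Y)\}\right]+O({\cal E})\\
&\qquad=1+E(b_0^2+2b_1)+2\e s(p)\left[\beta_2(p)+E\{Z\tilde Q(Z,Y)\}\right]+O({\cal E}).
\end{align*}
Put $\beta_2=-E\{Z\tilde Q(Z,Y)\}$, which is again smooth. By (\ref{key}), (\ref{slow}) and $E\bar V(x_0)=\bar V(p)+O(\rho^4)$, the result is at most $1+\bar V(p)+C\rho^4$. Now ii) follows from (\ref{half}) at $x=p$.\done

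{\bf Proof of Proposition~\ref{prop-round}}. Rescale the coordinates so that the lattice is $\mathbb Z^m$, and put $N=\sqrt n$. Then $nL$ has bounded first derivatives and second derivatives $O(1/N)$. Its derivative in $x_1$ is at least $c$.

Fix integers $x_3,\ldots,x_m$ and write $y=x_2$. Let $x_1=u(\vartheta,y)$ solve $nL=\vartheta$. Then $\partial u/\partial\vartheta\geq c$, the first derivatives of $u$ are bounded, and its second derivatives are $O(1/N)$. Fix a constant $b$ with $bc\geq3$, and write $u_j(y)=u(jb,y)$ for $j\in\mathbb Z$. By rounding partial sums, choose integers $m_j(y)$, $y\in\mathbb Z$, such that the errors
$$e_j(y)=m_j(y)+\tfrac12-u_j(y)$$
sum to at most one in absolute value over every interval of $y$. Then $1\leq m_{j+1}-m_j\leq C$.

The $j$th layer is $\{(x_1,y):m_j(y)<x_1\leq m_{j+1}(y)\}$. Number its points by $i\in\mathbb Z$, in increasing order of $y$ and then of $x_1$. At the $i$th point define
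$$nL^*=b(j+\{i\omega\}),\qquad \omega=(\sqrt5-1)/2,$$
where $\{\cdot\}$ is the fractional part. Clearly $nL^*-nL=O(1)$.

Let $w$ be supported in a ball of radius $O(N)$, with $|\nabla^kw|=O(N^{-k})$ for $k=0,1,2$. We claim that, uniformly in $\vartheta$,
\begin{equation}\label{disc}
\sum_{nL^*(x)\leq\vartheta}w(x)=\int_{\{nL\leq\vartheta\}}w+O(N^{m-2}).
\end{equation}
First work in one plane, and let $G(\vartheta)$ be the corresponding planar integral. Then $G''=O(1)$.

Consider a union of full layers. In each of the $O(N)$ relevant columns, the midpoint rule gives
$$\sum_{x_1\leq m_j(y)}w=\int_{-\infty}^{u_j(y)}w\,dx_1+e_j(y)\,w(u_j(y),y)+O(1/N).$$
The function $w(u_j(y),y)$ has bounded variation, so the middle terms sum to $O(1)$ by partial summation. The integral has second derivative $O(1/N)$ in $y$. A second use of the midpoint rule gives
\begin{equation}\label{full}
\sum_y\sum_{x_1\leq m_j(y)}w=G(jb)+O(1).
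\end{equation}

Next consider part of a layer. Over the relevant columns, a point in column $y$ has index $i=I(y)+O(1)$, where $I$ is a suitable antiderivative of $u_{j+1}-u_j$. We have $3\leq I'\leq C$ and $I''=O(1/N)$. So the value of $w$ at the $i$th point is within $O(1/N)$ of
$$\tilde w(i)=w(u_j(I^{-1}(i)),I^{-1}(i)),$$
and the total error of this replacement is $O(1)$. The sequence $\tilde w$ is bounded, is supported in an interval of length $O(N)$, and has second differences $O(N^{-2})$. By adding and subtracting a smooth bump, we may assume $\tilde w\geq0$.

Let $\|\cdot\|$ denote distance to the nearest integer. Two partial summations give
$$\Big|\sum_i\tilde w(i)e^{2\pi\sqrt{-1}\,ki\omega}\Big|\leq\frac{C}{N\|k\omega\|^2}.$$
The Erd\H{o}s--Tur\'an inequality (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 2.5) bounds the discrepancy of a probability measure on the circle by an absolute constant times $1/k_0+\sum_{k\leq k_0}|\hat\mu(k)|/k$. Here $k_0$ is any positive integer and $\hat\mu(k)$ are the Fourier coefficients of the measure. With $k_0=\lfloor N\rfloor$, it gives, uniformly in $t\in[0,1)$,
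\begin{equation}\label{part}
\Big|\sum_i\tilde w(i)\big(1_{\{i\omega\}\leq t}-t\big)\Big|\leq C+\frac CN\sum_{k\leq N}\frac1{k\|k\omega\|^2}=O(1).
\end{equation}
For the last step, recall that $\|k\omega\|\geq1/(3k)$. The points $k\omega$, $0\leq k\leq l$, are thus $1/(3l)$ apart modulo one, so $\sum_{k=1}^l\|k\omega\|^{-2}=O(l^2)$. Summing over dyadic ranges gives the bound.

For $\vartheta=b(j+t)$, (\ref{full}) and (\ref{part}) show that the planar sum equals
$$(1-t)G(jb)+tG((j+1)b)+O(1)=G(\vartheta)+O(1).$$
If $m>2$, sum over the $O(N^{m-2})$ relevant planes. The function $G$ has bounded second derivatives in $x_3,\ldots,x_m$, so the midpoint rule completes the proof of (\ref{disc}).

Return to the original coordinates. A smooth partition of unity at scale $\e$ writes $\Delta_nf_p=N^{-m}\sum_l\gamma_lw_l$. Here each $w_l$ is as above and is centered at a point $x_l$, and $|\gamma_l|\leq C\exp(-c|x_l-p|^2/\e^2)$. Now (\ref{llt}) and (\ref{disc}) give the first assertion.

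On the support of $w_l$, both $L-L(p)$ and $L^*-L(p)$ are $O(\e+|x_l-p|)$. Integrating (\ref{disc}) over this range of levels, and summing over $l$, gives
$$E_p\{L^*-L(p)\}=\int\{L-L(p)\}f_p+O(\e^3).$$
Since $\int f_p=1$, the second assertion follows.\done

{\bf Proof of Theorem~\ref{thm-main}}. Proposition~\ref{prop-lower} gives the lower bounds. For the upper bounds, note that $|\nabla^js|\leq C\e^{-j}\sqrt{V_0}$ for $j=0,1,2$. So for small $V_0$, the functions $L$ and $U$ in (\ref{LU}) satisfy the hypotheses of Proposition~\ref{prop-round}, with constants that do not depend on $C_2$ or $F$. For large $n$ we have $L^*<U^*$.

Let $p\in H_{4\eta}$. The first formula of Proposition~\ref{prop-round} also holds with strict inequality, by continuity of the integral. Hence
$$P_p(\theta\in C_0)=P_p(L^*\leq\theta)-P_p(U^*<\theta)\geq1-\alpha+(cC_2-C)\e^2.$$
This is at least $1-\alpha$ once $C_2$ is fixed large enough.

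Let $p\in H\setminus H_{4\eta}$. Uniformly in $p$, the variable $(\delta_i(\hat p)-\theta)/\e$ is the sum of $\sqrt n\,\nabla g(p)^T(\hat p-p)$, a term bounded by $C\sqrt{V_0}$, and a term that tends to zero in $L^2$. Along any convergent sequence of parameters, the first term has a normal limit, possibly degenerate, with the limiting variance $\sigma^2$. By (\ref{slack}), the half-length divided by $\e$ is at least $z(\sigma+c)+o_P(1)$. Rounding changes the limits by only $O(\e^2)$. So for small $V_0$ and large $n$, coverage exceeds $1-\alpha$ throughout this region. The same decomposition gives $nE_p(\delta_2-\theta)^2\leq a^2r^2$ there. Thus $C_0$ is exact, and $a_n^P\leq a$ by Proposition~\ref{prop-center} ii).

For $p\in H_\eta$, Proposition~\ref{prop-round} gives
$$E_p|C_0|=2za\e\int\tilde rf_p+O(\e^3)\leq2za\e\,r(p)+O(\e^3).$$
For $p\in H\setminus H_\eta$, we have $E_p|C_0|=2za\e(1-c_0)r(p)+O(\e^2)\leq2za\e\,r(p)$. Therefore $a_n^I\leq a+O(\e^2)$. All auxiliary constants have now been fixed in terms of the design, $g$, $\alpha$ and $M$, so $a=a_n+O(1/n)$.\done

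{\bf Proof of Theorem~\ref{thm-size}}. The right side of (\ref{an}) is a convex nonincreasing function of $1/n$, and it equals $a_*^2$ at zero. By (\ref{crude}),
$$0\leq a_{n+1}^2-a_n^2\leq\frac{a_*^2-a_n^2}{n+1}=O(n^{-3/2}).$$
So $a_n/\sqrt n$ decreases by $(a_*/2+o(1))n^{-3/2}$ when $n$ increases by one.

By Theorem~\ref{thm-main}, in each of the three problems a large $n$ is sufficient if $a_n/\sqrt n<e-Cn^{-3/2}$, and it is insufficient if $a_n/\sqrt n>e+Cn^{-3/2}$. This leaves undecided only a range of $n$ of bounded length, common to the three problems.

Finally, for each fixed $n$ the numbers $a_n^P$ and $a_n^S$ are positive. Indeed, $g$ is not constant, and every $P_p$ has a uniformly bounded likelihood ratio with respect to a fixed interior one. So no bounded $n$ is sufficient when $e$ is small.\done

{\bf Proof of Theorem~\ref{thm-minimax}}. Take $r=1$, which satisfies (B), and put $W_0=\sigma_*^2/\sigma^2-1$. For $\Gamma,\psi$ as in (\ref{an}), write $I_1=4\e^2\int\psi'^2$ and $I_2=\int W_0\psi^2$. We have
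$$1-I_1-I_2\leq\frac{1-I_1}{1+I_2}\leq\frac1{1+I_1+I_2}.$$
So it suffices to show that $\inf(I_1+I_2)=2\kappa\e+O(\e^2)$. Then $a_n=\sigma_*(1-\kappa\e)+O(\e^2)$, and Theorem~\ref{thm-main} applies.

On the curve through $p_*$, $W_0=\kappa^2t^2+bt^3+O(t^4)$ for a constant $b$. Take $\psi^2$ to be the $N(0,\e/\kappa)$ density, cut off symmetrically at a fixed distance and renormalized. This gives the upper bound.

For the lower bound, expand $\int(2\e\psi'-G\psi)^2\geq0$. For any smooth $G$, with $G'=v\cdot\nabla G$, this gives
$$I_1+I_2\geq\inf_{H_\eta}(W_0-G^2-2\e G').$$
By the Morse lemma there are coordinates $u=(u_1,\bar u)$ near $p_*$ with $W_0=|u|^2$. Rotate them so that $v(p_*)$ points along the first axis. Then $u_1'=\kappa+l_1u_1+\bar l\cdot\bar u+O(|u|^2)$ for some constants $l_1,\bar l$. With $G=-u_1+u_1^3-l_1\e$,
$$W_0-G^2-2\e G'=2\kappa\e+|\bar u|^2+2\e\,\bar l\cdot\bar u+2u_1^4-u_1^6+O(\e|u|^2+\e^2).$$
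Near $p_*$ this is at least $2\kappa\e-C\e^2$. Multiply $G$ by a cutoff with values in $[0,1]$ that equals one near $p_*$ and is supported in a small neighborhood. Away from $p_*$, $W_0-G^2$ is then bounded below by a positive constant, so the bound holds on all of $H_\eta$.\done

\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Agresti, A. and Coull, B. A. (1998). ``Approximate Is Better than `Exact' for Interval Estimation of Binomial Proportions,'' {\it The American Statistician}, 52, 119-126.

Bartroff, J. and Chakraborty, A. (2025). ``Shortest Fixed-width Confidence Intervals for a Bounded Parameter: The Push Algorithm,'' arXiv:2511.13694.

Bickel, P. J. (1981). ``Minimax Estimation of the Mean of a Normal Distribution When the Parameter Space Is Restricted,'' {\it The Annals of Statistics}, 9, 1301-1309.

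Blyth, C. R. and Still, H. A. (1983). ``Binomial Confidence Intervals,'' {\it Journal of the American Statistical Association}, 78, 108-116.

Decrouez, G. and Hall, P. (2013). ``Normal Approximation and Smoothness for Sums of Means of Lattice-valued Random Variables,'' {\it Bernoulli}, 19, 1268-1293.

Donoho, D. L. (1994). ``Statistical Estimation and Optimal Recovery,'' {\it The Annals of Statistics}, 22, 238-270.

Evans, S. N., Hansen, B. B. and Stark, P. B. (2005). ``Minimax Expected Measure Confidence Sets for Restricted Location Parameters,'' {\it Bernoulli}, 11, 571-590.

Ghosh, J. K. and Sinha, B. K. (1981). ``A Necessary and Sufficient Condition for Second Order Admissibility with Applications to Berkson's Bioassay Problem,'' {\it The Annals of Statistics}, 9, 1334-1338.

Gill, R. D. and Levit, B. Y. (1995). ``Applications of the van Trees Inequality: A Bayesian Cram\'er-Rao Bound,'' {\it Bernoulli}, 1, 59-79.

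Hodges, J. L. and Lehmann, E. L. (1950). ``Some Problems in Minimax Point Estimation,'' {\it The Annals of Mathematical Statistics}, 21, 182-197.

Hodges, J. L. and Lehmann, E. L. (1951). ``Some Applications of the Cram\'er-Rao Inequality,'' {\it Proceedings of the Second Berkeley Symposium}, 13-22.

Hodges, J. L. and Lehmann, E. L. (1970). ``Deficiency,'' {\it The Annals of Mathematical Statistics}, 41, 783-801.

Kaplan, D. M. and Liu, X. (2024). ``Confidence Intervals for Intentionally Biased Estimators,'' {\it Econometric Reviews}, 43, 197-214.

Kuipers, L. and Niederreiter, H. (1974). {\it Uniform Distribution of Sequences}. John Wiley \& Sons.

Levit, B. Y. (1980). ``On Asymptotic Minimax Estimates of the Second Order,'' {\it Theory of Probability and Its Applications}, 25, 552-568.

Mukerjee, R. and Reid, N. (1999). ``On Confidence Intervals Associated with the Usual and Adjusted Likelihoods,'' {\it Journal of the Royal Statistical Society, Series B}, 61, 945-953.

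Peer, A. and Azriel, D. (2023). ``Optimal Confidence Interval for the Difference between Proportions,'' arXiv:2308.16650.

Pratt, J. W. (1961). ``Length of Confidence Intervals,'' {\it Journal of the American Statistical Association}, 56, 549-567.

Stein, C. (1956). ``Efficient Nonparametric Testing and Estimation,'' {\it Proceedings of the Third Berkeley Symposium}, 1, 187-195.

Stevens, W. L. (1950). ``Fiducial Limits of the Parameter of a Discontinuous Distribution,'' {\it Biometrika}, 37, 117-129.

Thulin, M. (2014). ``The Cost of Using Exact Confidence Intervals for a Binomial Proportion,'' {\it Electronic Journal of Statistics}, 8, 817-840.

Wang, W. (2021). ``A Unified Approach for Constructing Confidence Intervals and Hypothesis Tests Using h-function,'' arXiv:2108.11578.

Wang, W. (2023). ``On Construction of Optimal Exact Confidence Intervals,'' {\it Statistica Sinica}, 33, 2739-2762.

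\endgroup

\end{document}
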